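# A Short Proof of a Corrected Weak Closed-loop Solvability Theorem for Linear Quadratic Stochastic Optimal Control Problems with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Xiong and Zhang state that open-loop and weak closed-loop solvabilities are equivalent for a finite-horizon linear quadratic stochastic optimal control problem with partial information, bounded deterministic coefficient matrices and possibly indefinite weights. Their strategies must be square-integrable on every compact interval before the terminal time, and with this requirement the theorem is false. Firstly, we prove that it becomes true when square-integrability, and the $L^2$ convergence of the perturbed Riccati feedbacks, are required only on a right neighbourhood of each time. The proof rests on one inequality, which evaluates all the perturbed feedbacks along a fixed optimal trajectory. Secondly, we show that an open-loop solvable problem satisfies the original conclusion if and only if its least-norm optimal controls are bounded locally uniformly in the initial time. Finally, we give a scalar counterexample to the original statement.

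**Keywords:** Open-loop solvability; Weak closed-loop solvability; Partial information; Riccati equation; Least-norm optimal control.

## 1. Introduction

The solution of linear quadratic problems by Riccati feedback goes back to Kalman [3] for deterministic systems and to Wonham [13] for stochastic ones; see [14, Chapter 6]. Chen et al. [1] discovered that the stochastic problem can remain well posed when the weights are indefinite. When the controller observes only part of the noise, the feedback acts on the filter of the state, and we refer to [10] for this theory.

With indefinite or degenerate weights, optimal controls need not come from a square-integrable feedback. This is the distinction between open-loop and closed-loop solvabilities drawn by Sun and Yong [9] and Sun et al. [7]. To close the gap, Wang et al. [11] introduced weak closed-loop strategies, whose gains may be singular, and approached them by a perturbation method. Their work was extended to mean-field systems in [8], to regime switching systems in [12], and to partial information by Li et al. [5]. The main theorem of [5] is reached through a long chain of approximation results. We ask: *How much of this chain is needed, and how integrable is the limiting feedback?*

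We keep the setting of [5]. Let $W_1,W_2$ be independent one-dimensional Brownian motions on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Write $\mathbb F=\{\mathcal F_t\}$ for the augmented filtration of $(W_1,W_2)$ and $\mathbb G=\{\mathcal G_t\}$ for that of $W_2$. The $\mathbb R^n$-valued state solves

$$
\begin{cases}
dx=(Ax+Bu+b)\,dt+\displaystyle\sum_{j=1}^2(C_jx+D_ju+\sigma_j)\,dW_j,\quad t\in[s,T],\\
x(s)=x_0.
\end{cases}\tag{1}
$$

The control $u$ belongs to the Hilbert space $\mathcal U_{\mathbb G}[s,T]$ of $\mathbb R^m$-valued, $\mathbb G$-progressively measurable, square-integrable processes. Its cost is

$$
J(s,x_0;u)=\mathbb E\Big[x(T)^\top Gx(T)+2g^\top x(T)+\int_s^T\ell(x,u)\,dt\Big],\tag{2}
$$

where $\ell(x,u)=x^\top Qx+2u^\top Sx+u^\top Ru+2q^\top x+2\rho^\top u$.

**Problem (P).** For $(s,x_0)\in[0,T)\times\mathbb R^n$, minimize $J(s,x_0;\cdot)$ over $\mathcal U_{\mathbb G}[s,T]$.

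We write $J^0$ for the cost of the homogeneous problem, in which $b,\sigma_1,\sigma_2,q,\rho,g$ are replaced by zero.

Adding $\epsilon\,\mathbb E\int_s^T|u|^2dt$ to a convex cost gives a problem with an optimal feedback $(\Theta_\epsilon,\Lambda_\epsilon)$. Theorem 5 of [5], with Propositions 2 and 3 there, makes two assertions. First, if Problem (P) is open-loop solvable, then $(\Theta_\epsilon,\Lambda_\epsilon)$ converges in $L^2$ on every $[0,T']$ with $T'<T$, and the limit is a weak closed-loop optimal strategy. Second, open-loop and weak closed-loop solvabilities are equivalent.

**Both assertions are false, so the theorem cannot be proved as printed.** An optimal gain may be forced to blow up before time $T$. Under the hypotheses of [5] on the data (Assumption 1 below), we obtain the following.

- Both assertions hold when "on every $[0,T']$" is replaced by "on a right neighbourhood of every $r<T$", in the convergence statement and in the definition of a strategy (Theorem 2). The limiting feedback still determines a unique admissible control, namely the optimal control of least norm.
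- The proof uses one residual estimate (Theorem 1), in which the trajectory does not depend on $\epsilon$. It needs no forward-backward optimality system, no strong convergence of perturbed controls or states, no solvability of the homogeneous problem, and no perturbed fundamental matrices. In [5] these occupy Theorems 2 and 4, Lemmas 6 and 7, and most of Section 4. We also prove the Riccati result that we use.
- For an open-loop solvable problem, the printed conclusions hold exactly when the least-norm optimal controls are bounded locally uniformly in the initial time (Theorem 3). A scalar example shows that this can fail.

Several ingredients are not ours. The perturbation comes from [7, 11]. Its selection of the least-norm minimizer is the classical principle of Tikhonov regularization [2]; see [11, Theorem 3.1] and [15, Proposition 5.2] for control versions. The idea of recovering a deterministic gain from expected states appears in [5, Proposition 2], which follows the method of [11]. Our simplification is to keep a square term that is absent from the norm bound [11, (3.14)].

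The arXiv text of [11] dated December 9, 2026 treats full information, allows some unbounded coefficients, and requires only measurability of the feedback pair in its Definition 2.5. We therefore claim no priority for the idea of relaxing local square-integrability. Our example does not contradict that formulation, and Theorem 2 implies the equivalence in that formulation for bounded coefficients. Our comparison with [11] is limited to Sections 1–3 of that text. An example with the same mechanism as ours is used by Zhang et al. [15, Section 6.3] to exhibit an interior jump of the value function.

Section 2 gives the definitions and expresses the cost through the filter. Section 3 solves the perturbed problem and proves the residual estimate. Section 4 contains the corrected theorem and the criterion. Section 5 presents the counterexample, and Section 6 concludes.

## 2. Preliminaries

Matrices carry the Frobenius norm, $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, and $\mathbb I_n$ is the identity. For a process or function $f$ on an interval $I$, put $\|f\|_I^2=\mathbb E\int_I|f|^2dt$. We omit $I$ when it is the whole interval on which $f$ is defined. For processes, "a.e." and "in measure" refer to $dt\otimes d\mathbb P$. If $\Gamma$ is deterministic, then

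$$
\|\Gamma z\|_I^2\le\|\Gamma\|_I^2\,\sup_{t\in I}\mathbb E|z(t)|^2.\tag{3}
$$

The following hypothesis combines Assumptions 1 and 2 of [5].

**Assumption 1.** The functions $A,B,C_j,D_j,Q,S,R$ are deterministic, measurable and bounded. The matrix $G$ is constant, and $Q,R,G$ are symmetric. The processes $b,q,\sigma_j,\rho$ are $\mathbb G$-progressively measurable, $g$ is $\mathcal G_T$-measurable, and

$$
\mathbb E\Big[|g|^2+\Big(\int_0^T(|b|+|q|)\,dt\Big)^2+\int_0^T(|\sigma_1|^2+|\sigma_2|^2+|\rho|^2)\,dt\Big]<\infty.
$$

We use the standard well-posedness of linear stochastic equations; see [9, Proposition 2.1] and [14, Chapters 1 and 7].

**Lemma 1.** *(i) Let $M,N_1,N_2$ be deterministic with $\int_r^{r'}(|M|+|N_1|^2+|N_2|^2)\,dt\le L$. Let $\xi$ be $\mathcal F_r$-measurable and $f,h_1,h_2$ be $\mathbb F$-progressively measurable, with the right side below finite. Then*

$$dz=(Mz+f)\,dt+\sum_j(N_jz+h_j)\,dW_j,\qquad z(r)=\xi,$$

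*has a unique continuous adapted solution on $[r,r']$, and*

$$
\mathbb E\sup_{[r,r']}|z|^2\le K_L\,\mathbb E\Big[|\xi|^2+\Big(\int_r^{r'}|f|\,dt\Big)^2+\sum_j\int_r^{r'}|h_j|^2dt\Big].
$$

*(ii) Let $M,N$ be bounded and deterministic, let $g$ be square-integrable and $\mathcal G_T$-measurable, and let $f$ be $\mathbb G$-progressively measurable with $\mathbb E(\int_0^T|f|dt)^2<\infty$. Then*

$$d\alpha=-(M\alpha+N\beta+f)\,dt+\beta\,dW_2,\qquad\alpha(T)=g,$$

*has a unique $\mathbb G$-adapted solution with $\mathbb E\sup|\alpha|^2+\|\beta\|^2<\infty$.*

In each use of Itô's formula below, the stochastic integrands are sums of products of a process with square-integrable supremum and a square-integrable process. The stochastic integrals thus have mean zero, by the Burkholder–Davis–Gundy inequality.

The *filter* of a control $u$ at $(s,x_0)$ is the $\mathbb G$-adapted solution of

$$
d\widehat x=(A\widehat x+Bu+b)\,dt+(C_2\widehat x+D_2u+\sigma_2)\,dW_2,\qquad\widehat x(s)=x_0.\tag{4}
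$$

**Definition 1.** A minimizer of $J(s,x_0;\cdot)$ is an *open-loop optimal control* at $(s,x_0)$. Problem (P) is *open-loop solvable* if one exists at every $(s,x_0)\in[0,T)\times\mathbb R^n$.

**Definition 2.** On $[s,T)$, let $\Theta$ be a deterministic measurable $\mathbb R^{m\times n}$-valued function and $\Lambda$ a $\mathbb G$-progressively measurable $\mathbb R^m$-valued process. An *outcome* of $(\Theta,\Lambda)$ at $(s,x_0)$ is a control $u\in\mathcal U_{\mathbb G}[s,T]$ whose filter satisfies $u=\Theta\widehat x+\Lambda$ a.e. Suppose that for every $x_0$ there is exactly one outcome, and that it is open-loop optimal. Then $(\Theta,\Lambda)$ is called

(i) a *weak closed-loop optimal strategy* on $[s,T)$ if $\|\Theta\|_{[s,T']}+\|\Lambda\|_{[s,T']}<\infty$ for every $T'\in[s,T)$;

(ii) a *one-sided weak closed-loop optimal strategy* on $[s,T)$ if every $r\in[s,T)$ admits $r'\in(r,T)$ with $\|\Theta\|_{[r,r']}+\|\Lambda\|_{[r,r']}<\infty$.

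Problem (P) is *(one-sided) weak closed-loop solvable* if a strategy of the corresponding kind exists for every $s\in[0,T)$.

Part (i) is the notion of [5, Definition 3]. Indeed, under its integrability condition, Lemma 1 gives a unique solution of the closed-loop equation on $[s,T)$. Moreover, the competing strategies in [5] include $(0,u)$ for every admissible $u$, so optimality among strategies is the same as open-loop optimality of the outcomes. (The word "optimal" is missing from Definition 3(iii) there. It is clearly intended, since otherwise $(0,0)$ would make every problem solvable.)

Let $P^1:[0,T]\to\mathbb S^n$ solve the linear equation

$$
\dot P^1+A^\top P^1+P^1A+C_1^\top P^1C_1+C_2^\top P^1C_2+Q=0,\qquad P^1(T)=G.\tag{5}
$$

The usual splitting of the state into filter and error removes the unobserved noise from the problem.

**Lemma 2.** *Let Assumption 1 hold and put $\eta=C_1\widehat x+D_1u+\sigma_1$. Then*

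$$
J(s,x_0;u)=\mathbb E\Big[\widehat x(T)^\top G\widehat x(T)+2g^\top\widehat x(T)+\int_s^T\big(\ell(\widehat x,u)+\eta^\top P^1\eta\big)dt\Big].\tag{6}
$$

*Proof.* The error $\widetilde x=x-\widehat x$ satisfies

$$d\widetilde x=A\widetilde x\,dt+(C_1\widetilde x+\eta)\,dW_1+C_2\widetilde x\,dW_2,\qquad\widetilde x(s)=0.$$

For a deterministic step function $h$, let $dZ=hZ\,dW_2$ with $Z(0)=1$. By Itô's formula, $\mu=\mathbb E[Z\widetilde x]$ solves $\dot\mu=(A+hC_2)\mu$ with $\mu(s)=0$, so $\mu=0$. The variables $Z(t)$ span a dense subspace of $L^2(\mathcal G_t)$ [6, Chapter V, Lemma 3.1]. Hence $\mathbb E[\widetilde x(t)\mid\mathcal G_t]=0$.

Now insert $x=\widehat x+\widetilde x$ into (2). The terms linear in $\widetilde x$ have mean zero. For the quadratic terms, Itô's formula for $\widetilde x^\top P^1\widetilde x$ and (5) give

$$
\mathbb E\Big[\widetilde x(T)^\top G\widetilde x(T)+\int_s^T\widetilde x^\top Q\widetilde x\,dt\Big]
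=\mathbb E\int_s^T\big(2\widetilde x^\top C_1^\top P^1\eta+\eta^\top P^1\eta\big)dt.
$$

The first term on the right has mean zero because $\eta$ is $\mathbb G$-adapted. ∎

## 3. Open-loop solvabilities

### 3.1. The perturbed problem

**Assumption 2.** $J^0(0,0;v)\ge0$ for all $v\in\mathcal U_{\mathbb G}[0,T]$.

This is Assumption 5 of [5]. The map $\lambda\mapsto J(s,x_0;u+\lambda v)$ is a polynomial of degree at most two, whose $\lambda^2$-coefficient is $J^0(s,0;v)$. Thus open-loop solvability implies Assumption 2. Under Assumption 2, extending controls by zero gives $J^0(s,0;\cdot)\ge0$ for every $s$, so $J(s,x_0;\cdot)$ is convex. It is continuous by Lemma 1, and hence weakly lower semicontinuous.

For $\epsilon>0$, put $J_\epsilon=J+\epsilon\|u\|^2$ and $J^0_\epsilon=J^0+\epsilon\|u\|^2$. For $P\in\mathbb S^n$, define

$$
\begin{aligned}
\mathcal Q(P)&=A^\top P+PA+C_1^\top P^1C_1+C_2^\top PC_2+Q,\\
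\mathcal S(P)&=B^\top P+D_1^\top P^1C_1+D_2^\top PC_2+S,\\
\mathcal R_\epsilon(P)&=R+\epsilon\mathbb I_m+D_1^\top P^1D_1+D_2^\top PD_2.
\end{aligned}
$$

The Riccati equation of the perturbed problem is

$$
\dot P+\mathcal Q(P)-\mathcal S(P)^\top\mathcal R_\epsilon(P)^{-1}\mathcal S(P)=0,\qquad P(T)=G.\tag{7}
$$

The next two lemmas are known in substance and are proved for completeness. The first uses the iteration of Kleinman [4] and Wonham [13], as adapted to indefinite weights in [7, Theorem 4.5].

**Lemma 3.** *Let Assumptions 1 and 2 hold. For each $\epsilon>0$, equation (7) has a unique Lipschitz solution $P^2_\epsilon:[0,T]\to\mathbb S^n$ such that $\mathcal R_\epsilon(P^2_\epsilon)\ge\epsilon\mathbb I_m$ a.e.*

*Proof.* We work with the homogeneous problem. For a Lipschitz $\mathbb S^n$-valued function $P$ with $P(T)=G$, set

$$H_P(y,v)=y^\top\big(\dot P+\mathcal Q(P)\big)y+2v^\top\mathcal S(P)y+v^\top\mathcal R_\epsilon(P)v.$$

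By (6) and Itô's formula for $\widehat x^\top P\widehat x$,

$$
J^0_\epsilon(s,x_0;u)=x_0^\top P(s)x_0+\mathbb E\int_s^TH_P(\widehat x,u)\,dt.\tag{8}
$$

Let $\Gamma$ be a bounded deterministic gain. The requirement that $H_P(y,\Gamma y)=0$ for all $y$ is a linear differential equation for $P$. Let $P_\Gamma$ be its solution with terminal value $G$. By (8), $x_0^\top P_\Gamma(s)x_0$ is the perturbed cost of the feedback $u=\Gamma\widehat x$. We derive two bounds that do not depend on $\Gamma$.

First, expand the quadratic form $J^0$ in $(x_0,u)$. Since $J^0(s,0;u)\ge0$, Lemma 1 gives a constant $K$, independent of $s$, such that

$$J^0_\epsilon(s,x_0;u)\ge\epsilon\|u\|^2-K|x_0|\,\|u\|-K|x_0|^2.$$

Therefore $P_\Gamma\ge-\big(K+K^2/(4\epsilon)\big)\mathbb I_n$.

Second, fix $v\in\mathbb R^m$ and use $u=\Gamma\widehat x+v\mathbf 1_{[r,r+h]}$ from the initial pair $(r,0)$. Then $\mathbb E\widehat x=O(h)$ uniformly on $[r,r+h]$. For $P=P_\Gamma$ we have

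$$H_P(y,\Gamma y+v)=v^\top\mathcal R_\epsilon(P)v+2v^\top\big(\mathcal S(P)+\mathcal R_\epsilon(P)\Gamma\big)y.$$

Hence (8) yields

$$
\int_r^{r+h}v^\top\mathcal R_\epsilon(P_\Gamma)v\,dt+O(h^2)=J^0_\epsilon(r,0;u)\ge\epsilon\int_r^{r+h}|\mathbb Eu|^2dt=\epsilon h|v|^2+O(h^2).
$$

Dividing by $h$ and letting $h\downarrow0$ at Lebesgue points gives $\mathcal R_\epsilon(P_\Gamma)\ge\epsilon\mathbb I_m$ a.e.

We may thus define bounded gains by

$$\Gamma_0=0,\qquad P_k=P_{\Gamma_k},\qquad\Gamma_{k+1}=-\mathcal R_\epsilon(P_k)^{-1}\mathcal S(P_k).$$

As $\Gamma_{k+1}y$ minimizes $H_{P_k}(y,\cdot)$, we have $H_{P_k}(y,\Gamma_{k+1}y)\le H_{P_k}(y,\Gamma_ky)=0$. Taking $P=P_k$ and $u=\Gamma_{k+1}\widehat x$ in (8) gives $P_{k+1}\le P_k$.

By the first bound, $P_k$ converges pointwise and boundedly to some $P$. By the second, $\mathcal R_\epsilon(P)\ge\epsilon\mathbb I_m$ a.e., and $\Gamma_k$ converges a.e. and boundedly to $\Gamma=-\mathcal R_\epsilon(P)^{-1}\mathcal S(P)$. Dominated convergence in the integral equation for $P_k$ gives $P=P_\Gamma$, which is (7). Finally, two solutions with bounded $\mathcal R_\epsilon(P)^{-1}$ coincide by Gronwall's inequality. ∎

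From now on, write $\mathcal R_\epsilon=\mathcal R_\epsilon(P^2_\epsilon)$, and define

$$
\Theta_\epsilon=-\mathcal R_\epsilon^{-1}\mathcal S(P^2_\epsilon),\qquad\Lambda_\epsilon=-\mathcal R_\epsilon^{-1}\kappa_\epsilon.\tag{9}
$$

Here $\kappa_\epsilon=B^\top\alpha_\epsilon+D_2^\top(\beta_\epsilon+P^2_\epsilon\sigma_2)+D_1^\top P^1\sigma_1+\rho$, and $(\alpha_\epsilon,\beta_\epsilon)$ is the solution, given by Lemma 1(ii), of

$$
\begin{cases}
d\alpha_\epsilon=-\big[A^\top\alpha_\epsilon+C_2^\top(\beta_\epsilon+P^2_\epsilon\sigma_2)+C_1^\top P^1\sigma_1+P^2_\epsilon b+q+\Theta_\epsilon^\top\kappa_\epsilon\big]dt+\beta_\epsilon\,dW_2,\\
\alpha_\epsilon(T)=g.
\end{cases}\tag{10}
$$

This is the pair of [5, Lemma 5], and it does not depend on $(s,x_0)$. Since $\Theta_\epsilon$ is bounded and $\Lambda_\epsilon$ is square-integrable, the pair has a unique outcome $u_\epsilon$ at each $(s,x_0)$.

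**Lemma 4.** *Let Assumptions 1 and 2 hold. For $u\in\mathcal U_{\mathbb G}[s,T]$ with filter $\widehat x$, put $w=u-\Theta_\epsilon\widehat x-\Lambda_\epsilon$. Then*

$$
J_\epsilon(s,x_0;u)-J_\epsilon(s,x_0;u_\epsilon)=\mathbb E\int_s^Tw^\top\mathcal R_\epsilon w\,dt\ge\epsilon\|w\|^2.\tag{11}
$$

*Proof.* Apply Itô's formula to $\widehat x^\top P^2_\epsilon\widehat x+2\alpha_\epsilon^\top\widehat x$ and use (6) and (10). This gives

$$
J_\epsilon(s,x_0;u)=c+\mathbb E\int_s^T\big[H_{P^2_\epsilon}(\widehat x,u)+2(u-\Theta_\epsilon\widehat x)^\top\kappa_\epsilon\big]dt,
$$

where the constant

$$
c=x_0^\top P^2_\epsilon(s)x_0+2x_0^\top\mathbb E\alpha_\epsilon(s)+\mathbb E\int_s^T\big(\sigma_1^\top P^1\sigma_1+\sigma_2^\top P^2_\epsilon\sigma_2+2\alpha_\epsilon^\top b+2\beta_\epsilon^\top\sigma_2\big)dt
$$

does not depend on $u$. By (7), $H_{P^2_\epsilon}(\widehat x,u)=(u-\Theta_\epsilon\widehat x)^\top\mathcal R_\epsilon(u-\Theta_\epsilon\widehat x)$. Since $\kappa_\epsilon=-\mathcal R_\epsilon\Lambda_\epsilon$, the expression in square brackets equals $w^\top\mathcal R_\epsilon w-\Lambda_\epsilon^\top\mathcal R_\epsilon\Lambda_\epsilon$. Subtract the same formula for $u_\epsilon$, for which $w=0$, and use Lemma 3. ∎

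### 3.2. A residual estimate

The next result is the key step. It says that an optimal control nearly obeys the perturbed feedback law along its own trajectory, provided that it has least norm.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that an open-loop optimal control exists at $(s,x_0)$. Then every such control $u$, with filter $\widehat x$, satisfies*

$$
\|u-\Theta_\epsilon\widehat x-\Lambda_\epsilon\|^2\le\|u\|^2-\|u_\epsilon\|^2,\qquad\epsilon>0.\tag{12}
$$

*There is a unique optimal control $u^*=u^*_{s,x_0}$ of least norm. If $\widehat x^*$ is its filter, then, as $\epsilon\downarrow0$,*

$$
\|u_\epsilon\|\to\|u^*\|\qquad\text{and}\qquad\|u^*-\Theta_\epsilon\widehat x^*-\Lambda_\epsilon\|\to0.\tag{13}
$$

*Proof.* We suppress $(s,x_0)$. By (11) and $J(u)\le J(u_\epsilon)$,

$$
\epsilon\|u-\Theta_\epsilon\widehat x-\Lambda_\epsilon\|^2\le J_\epsilon(u)-J_\epsilon(u_\epsilon)\le\epsilon\big(\|u\|^2-\|u_\epsilon\|^2\big).
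$$

This proves (12).

The optimal controls form a nonempty closed convex subset of a Hilbert space, so $u^*$ exists and is unique. By (12) and (11),

$$\|u_\epsilon\|\le\|u^*\|,\qquad J(u_\epsilon)\le J(u^*)+\epsilon\|u^*\|^2.$$

Any sequence $\epsilon_k\downarrow0$ therefore has a subsequence along which $u_{\epsilon_k}$ converges weakly to some $v$, and $v$ is optimal by weak lower semicontinuity. Along that subsequence, $\|u^*\|\le\|v\|\le\liminf\|u_{\epsilon_k}\|$. This proves the first limit in (13), and (12) gives the second. ∎

## 4. Weak closed-loop solvabilities

Suppose that Problem (P) is open-loop solvable, so that Assumption 2 holds. An affine map on $\mathbb R^n$ is determined by its values at $n+1$ affinely independent points. We accordingly apply Theorem 1 at $e_0=0$ and at the standard basis vectors $e_1,\dots,e_n$.

Fix $s\in[0,T)$. For $0\le i\le n$, choose an optimal control $u^i$ at $(s,e_i)$, with filter $\widehat x^i$, and put

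$$w^i_\epsilon=u^i-\Theta_\epsilon\widehat x^i-\Lambda_\epsilon.$$

Let $F$ and $U$ be the deterministic matrix functions with columns $\mathbb E[\widehat x^i-\widehat x^0]$ and $\mathbb E[u^i-u^0]$, respectively, for $1\le i\le n$. Then $U$ is square-integrable, and (4) gives

$$
\dot F=AF+BU,\qquad F(s)=\mathbb I_n.\tag{14}
$$

Because $\Theta_\epsilon$ is deterministic, the $i$th column of $U-\Theta_\epsilon F$ is $\mathbb E[w^i_\epsilon-w^0_\epsilon]$. Hence

$$
\|U-\Theta_\epsilon F\|\le\sum_{i=1}^n\|w^i_\epsilon-w^0_\epsilon\|,\qquad\Lambda_\epsilon=u^0-w^0_\epsilon-\Theta_\epsilon\widehat x^0.\tag{15}
$$

We write $F_s,U_s$ for $F,U$ when each $u^i$ is the optimal control of least norm.

**Proposition 1.** *Let Assumption 1 hold and let Problem (P) be open-loop solvable. If $F_s$ is invertible throughout $[s,s']$, then $(\Theta_\epsilon,\Lambda_\epsilon)$ converges in $L^2$ on $[s,s']$ as $\epsilon\downarrow0$. Every $s\in[0,T)$ admits such an $s'\in(s,T)$.*

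*Proof.* By (13), $\|w^i_\epsilon\|\to0$ for each $i$. So (15) gives $\Theta_\epsilon F_s\to U_s$ in $L^2$. The continuous function $F_s^{-1}$ is bounded on $[s,s']$, and thus $\Theta_\epsilon\to U_sF_s^{-1}$ in $L^2$ there. The convergence of $\Lambda_\epsilon$ follows from (15) and (3). The last assertion holds because $F_s$ is continuous and $F_s(s)=\mathbb I_n$. ∎

We can now prove the corrected form of [5, Theorem 5].

**Theorem 2.** *Let Assumption 1 hold. If Problem (P) is open-loop solvable, then $(\Theta_\epsilon,\Lambda_\epsilon)$ converges as $\epsilon\downarrow0$ to a pair $(\Theta^*,\Lambda^*)$, in measure on $[0,T]\times\Omega$ and in $L^2$ on a right neighbourhood of every $r\in[0,T)$. This pair is a one-sided weak closed-loop optimal strategy on every $[s,T)$, and its outcome at $(s,x_0)$ is $u^*_{s,x_0}$.*

*Consequently, Problem (P) is open-loop solvable if and only if it is one-sided weak closed-loop solvable.*

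*Proof.* **Step 1. The limit exists.** Let $\tau$ be the supremum of those $t\in[0,T]$ for which $(\Theta_\epsilon,\Lambda_\epsilon)$ is Cauchy in measure on $[0,t]\times\Omega$ as $\epsilon\downarrow0$. Since $[t,\tau]\times\Omega$ has measure $\tau-t$, the family is also Cauchy in measure on $[0,\tau]\times\Omega$. If $\tau<T$, Proposition 1 at $s=\tau$ would extend this property beyond $\tau$. Hence $\tau=T$.

The limit in measure can be chosen with $\Theta^*$ deterministic and $\Lambda^*$ $\mathbb G$-progressively measurable. Proposition 1 gives the stated $L^2$ convergence, and with it the integrability required in Definition 2(ii).

**Step 2. The least-norm optimal control is an outcome.** Fix $(s,x_0)$. Since $\widehat x^*$ does not depend on $\epsilon$, the process $\Theta_\epsilon\widehat x^*+\Lambda_\epsilon$ converges in measure to $\Theta^*\widehat x^*+\Lambda^*$. By (13), it also converges to $u^*$. Thus $u^*=\Theta^*\widehat x^*+\Lambda^*$ a.e.

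**Step 3. There is no other outcome.** Let $u$ be an outcome at $(s,x_0)$, with filter $\widehat x$. Let $r$ be the largest time in $[s,T]$ such that $\|u-u^*\|_{[s,r]}=0$, and put $z=\widehat x-\widehat x^*$. Then $z(r)=0$. If $r<T$, choose $r'>r$ with $\|\Theta^*\|_{[r,r']}<\infty$. On $[r,r']$,

$$dz=(A+B\Theta^*)z\,dt+(C_2+D_2\Theta^*)z\,dW_2.$$

Lemma 1 gives $z=0$ there, so $u-u^*=\Theta^*z=0$ a.e. on $[r,r']$. This contradicts the choice of $r$. Hence $u=u^*$.

Conversely, one-sided weak closed-loop solvability implies open-loop solvability by Definition 2. ∎

The same estimate determines when the statement in [5] holds as printed. Its conclusion is item (iv) below.

**Theorem 3.** *Let Assumption 1 hold and let Problem (P) be open-loop solvable. The following are equivalent.*

*(i) Problem (P) is weak closed-loop solvable.*

*(ii) For every $T'\in[0,T)$, $\ \sup_{\epsilon>0}\big(\|\Theta_\epsilon\|_{[0,T']}+\|\Lambda_\epsilon\|_{[0,T']}\big)<\infty$.*

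*(iii) For every $T'\in[0,T)$ and $x_0\in\mathbb R^n$, $\ \sup_{0\le s\le T'}\|u^*_{s,x_0}\|<\infty$.*

*(iv) For every $T'\in[0,T)$, $(\Theta_\epsilon,\Lambda_\epsilon)\to(\Theta^*,\Lambda^*)$ in $L^2$ on $[0,T']$, and the limit is a weak closed-loop optimal strategy on every $[s,T)$.*

*Proof.* Fix $T'\in[0,T)$.

(i) ⇒ (ii). Let $(\Theta,\Lambda)$ be a weak closed-loop optimal strategy on $[0,T)$. Form $F$ and $U$ from its outcomes $u^i$ at $(0,e_i)$. Then $U=\Theta F$, and (14) becomes $\dot F=(A+B\Theta)F$. The coefficient is integrable on $[0,T']$, so $F$ has a bounded inverse there. By (12), $\|w^i_\epsilon\|\le\|u^i\|$ for all $\epsilon$. Now (15) bounds $\|\Theta_\epsilon\|_{[0,T']}$, and then (15) and (3) bound $\|\Lambda_\epsilon\|_{[0,T']}$.

(ii) ⇒ (iii). Fix $x_0$. For $s\le T'$, let $u_\epsilon$ be the outcome of $(\Theta_\epsilon,\Lambda_\epsilon)$ at $(s,x_0)$, with filter $\widehat x_\epsilon$. Apply Lemma 1 to the closed-loop equation on $[s,T']$. By (ii) and (3), both $\mathbb E\sup_{[s,T']}|\widehat x_\epsilon|^2$ and $\|u_\epsilon\|_{[s,T']}$ are bounded uniformly in $s$ and $\epsilon$.

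To treat $[T',T]$, let $v^i_\epsilon$ be the outcome of $(\Theta_\epsilon,\Lambda_\epsilon)$ at $(T',e_i)$. By (12), $\|v^i_\epsilon\|\le\|u^*_{T',e_i}\|$. With $\xi=\widehat x_\epsilon(T')$, linearity gives

$$u_\epsilon=v^0_\epsilon+\sum_{i=1}^n\xi_i\,(v^i_\epsilon-v^0_\epsilon)\quad\text{on }[T',T].$$

Each $v^i_\epsilon-v^0_\epsilon$ is $\Theta_\epsilon$ times the solution of a homogeneous equation with deterministic coefficients, started from $e_i$ at time $T'$. It is therefore independent of $\xi$, and

$$\|u_\epsilon\|_{[T',T]}\le\|v^0_\epsilon\|+\sum_{i=1}^n(\mathbb E\xi_i^2)^{1/2}\,\|v^i_\epsilon-v^0_\epsilon\|.$$

Thus $\|u_\epsilon\|$ is bounded uniformly in $s$ and $\epsilon$. Let $\epsilon\downarrow0$ and use (13).

(iii) ⇒ (iv). By (iii) at $e_0,\dots,e_n$, the norms $\|U_s\|$ are bounded for $s\le T'$. From (14) and the Cauchy–Schwarz and Gronwall inequalities,

$$|F_s(t)-\mathbb I_n|\le K\sqrt{t-s},\qquad0\le s\le T',\quad s\le t\le T,$$

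with $K>0$ independent of $s$ and $t$. So $F_s$ is invertible on $[s,(s+\delta)\wedge T]$, where $\delta=1/(4K^2)$. Finitely many of these intervals cover $[0,T']$, because $\delta$ does not depend on $s$. Proposition 1 gives the $L^2$ convergence on $[0,T']$, and Theorem 2 gives the rest.

(iv) ⇒ (i). This is immediate from Definition 2. ∎

## 5. An illustrative example

We now disprove [5, Theorem 5] directly, without using Sections 3 and 4. Take $n=m=1$ and $T=2$, and consider

$$
dx(t)=\mathbf 1_{[0,1)}(t)\,u(t)\,dt+dW_1(t),\qquad x(s)=x_0,\qquad J(s,x_0;u)=\mathbb E\,x(2)^2.
$$

Assumptions 1 and 2 hold. Since $x(t)=\widehat x(t)+W_1(t)-W_1(s)$ and $\widehat x$ is independent of $W_1$,

$$J(s,x_0;u)=\mathbb E\,\widehat x(2)^2+2-s.$$

**The problem is open-loop solvable.** For $s\ge1$, the cost does not depend on $u$, so every control is optimal. For $s<1$, we have $\widehat x(2)=\widehat x(1)$, and the admissible control

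$$u^*(t)=-\frac{x_0}{1-s}\,\mathbf 1_{[s,1)}(t)$$

gives $\widehat x(1)=0$. Hence, for $s<1$, a control is optimal exactly when $\widehat x(1)=0$ almost surely.

**The problem is not weak closed-loop solvable.** Suppose that $(\Theta,\Lambda)$ is a weak closed-loop optimal strategy on $[0,2)$. Then $\Theta\in L^2(0,1)$, because $1<T$. Let $z$ be the difference of the filters of its outcomes at $(0,1)$ and $(0,0)$. On $[0,1]$ we have $\dot z=\Theta z$ and $z(0)=1$, so

$$z(1)=\exp\int_0^1\Theta(t)\,dt\ne0.$$

But optimality forces both filters to vanish at time $1$, a contradiction.

The discontinuity of $B=\mathbf 1_{[0,1)}$ plays no role. The same argument applies to any smooth $B$ that is positive on $[0,1)$ and zero on $[1,2]$. One uses the control $-x_0B/\int_s^1B^2dt$ and finds $z(1)=\exp\int_0^1B\Theta\,dt$.

Let us compare the original example with Theorems 2 and 3. Equations (7), (9) and (10) give

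$$
P^2_\epsilon(t)=\frac{\epsilon}{\epsilon+(1-t)^+},\qquad\Theta_\epsilon(t)=\begin{cases}-\dfrac1{\epsilon+1-t},&t<1,\\[4pt]0,&t\ge1,\end{cases}\qquad\Lambda_\epsilon=0.
$$

Thus $\Theta^*(t)=-1/(1-t)$ for $t<1$, and $\Theta^*(t)=0$ for $t\ge1$. This gain is square-integrable on a right neighbourhood of every point and generates $u^*$, as Theorem 2 asserts. It is not square-integrable on $[0,1]$. By the Cauchy–Schwarz inequality, $u^*$ has least norm among the optimal controls, and

$$\|u^*_{s,x_0}\|^2=\frac{x_0^2}{1-s},\qquad s<1.$$

So condition (iii) of Theorem 3 fails as $s\uparrow1$.

The example also locates the gap in [5]. The proof of Proposition 2 there obtains convergence on intervals $[s,s+\Delta_s]$ and then selects finitely many of them to cover $[0,T']$. These intervals are not neighbourhoods of their left endpoints, so compactness does not supply a finite subcover. In our example, every interval of $L^2$ convergence that starts before time $1$ also ends before time $1$, and no finite family of such intervals covers $[0,1)$.

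## 6. Conclusions and future works

Under Assumption 1, the estimate (12), applied at $n+1$ initial states, turns open-loop solvability into an optimal feedback that is square-integrable to the right of every time before $T$. The stronger integrability asserted in [5] can fail, and it holds precisely under the bound in Theorem 3(iii). We have not determined whether this bound is automatic for open-loop solvable problems with constant coefficient matrices. It would also be useful to examine the mean-field and regime switching problems of [8, 12] by the same method.
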